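\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bpi}{\bar{\pi}}

\title{\LARGE\bf A Short Proof of the Regret and Violation Guarantees for Optimistic Policy Learning under Pessimistic Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that shares control of an unknown system with an adversary must learn a policy that is both rewarding and safe against every response. Ganguly, Pandit and Ghosh proposed \texttt{RHC-UCRL} for this task. They bounded its regret and its constraint violation by two separate arguments, developed over eight lemmas.

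We give a self-contained proof with two short lemmas. The first controls the \textbf{accumulated} error of a hallucinated trajectory, which removes the explicit solution of the error recurrence and the double sums that follow from it. The second is a \textbf{single inequality} that contains both the regret and the violation, so the constraint needs no analysis of its own.

The shorter argument also gives more. It bounds the violation against the \textbf{worst-case adversary}, saves a factor of the horizon in the regret, and justifies the passage from expected uncertainty to the information gain.
\end{abstract}

\section{Introduction}
In many applications of reinforcement learning (RL), the next state depends on a second party as well as on the agent. A delivery drone, for example, should arrive quickly and keep clear of buildings whatever the wind does. A headwind is worst for the first goal and a crosswind for the second, so no single disturbance tests both. Ganguly, Pandit and Ghosh~\cite{gpg} model the second party as an adversarial policy $\bpi$ and pose the problem
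\begin{equation}\label{eq:opt}
\max_{\pi\in\Pi}\min_{\bpi\in\bar\Pi}J_r(f,\pi,\bpi)
\quad\text{s.t.}\quad
\min_{\bpi\in\bar\Pi}J_u(f,\pi,\bpi)\ge b,
\end{equation}
where $J_r$ and $J_u$ are the expected reward and utility under unknown dynamics $f$. Their algorithm, \texttt{RHC-UCRL}, replaces the constraint by a rectified penalty. Their main theorem bounds its cumulative regret and violation.

The proof in~\cite{gpg} first solves a recurrence for the distance between a true and a hallucinated state, and transfers such distances to the returns (Lemmas~1--5 there). It then treats violation (Lemmas~6 and~7) and regret (Lemma~8) separately. Each branch rearranges a double sum over the steps of an episode and is then summed over episodes. We show that most of this work can be dropped.

\textbf{Main Contributions}.
\begin{enumerate}
\item \emph{No recurrence to solve.} We sum the one-step error bound before iterating it. The larger of the accumulated error and twice the total uncertainty of the episode then grows by at most a fixed factor per step (Lemma~\ref{lem:width}). This gives the constant of~\cite{gpg} directly, with $H^{1/2}$ in place of $H^{3/2}$ in the regret.
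\item \emph{One inequality for both guarantees.} The regret argument of~\cite{gpg} introduces the true penalty and then gives it away as slack. We keep it (Lemma~\ref{lem:game}). The violation branch becomes unnecessary, and the violation bound holds against every adversary, as~\eqref{eq:opt} asks.
\item \emph{A complete last step.} The proof in~\cite{gpg} ends by identifying a sum of conditional expectations with the information gain. These are different quantities. We prove the theorem for each of them.
\end{enumerate}

\subsection{Related Literature}
\textbf{Hallucinated control}: Curi, Berkenkamp and Krause~\cite{hucrl} compare true and hallucinated trajectories driven by the same noise. That coupling and the one-step estimate~\eqref{eq:step} are theirs. Versions of their trajectory bound appear in~\cite{rhucrl,hmarl,hambo,gpg}. Our change is in how the one-step estimate is used. The exponential dependence on the confidence parameter can be addressed by changing the planner~\cite{sombrl}, whereas we leave the algorithm as it is.

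\textbf{Robust optimization}: Pairing an optimistic agent with a pessimistic adversary is due to Bogunovic et al.~\cite{stableopt}, and was brought to RL in~\cite{rhucrl}. The comparisons in Lemma~\ref{lem:game} are those of these papers, applied to a penalized payoff as in \cite[Lemma~8]{gpg}.

\textbf{Penalty methods}: Bounding regret and violation jointly is an established idea. Mahdavi, Yang and Jin~\cite{mahdavi} extract the violation from a joint bound through a trivial lower bound on the regret, as we do. Rectified penalties are combined with confidence bounds in~\cite{epbo,rpol}, without an opposing policy. We know of no proof of the main theorem of~\cite{gpg} other than the original one.

\section{Problem Formulation}
The setting is that of~\cite{gpg}. Write $z=(s,a,\bar a)$ for a state $s\in\mathcal S\subseteq\mathbb R^p$ together with the actions of the agent and the adversary, which lie in compact subsets $\mathcal A$ and $\bar{\mathcal A}$ of Euclidean spaces. All norms are Euclidean. An episode starts at a fixed $s_0$. Under policies $\pi:\mathcal S\to\mathcal A$ and $\bpi:\mathcal S\to\bar{\mathcal A}$ it evolves for $H\ge1$ steps by
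\[
s_{h+1}=f(z_h)+\omega_h,\qquad z_h=(s_h,\pi(s_h),\bpi(s_h)).
\]

\begin{assumption}\label{as:1}
The map $f$ is $L_f$-Lipschitz, and the noise vectors are i.i.d.\ and sub-Gaussian.
\end{assumption}

The reward $r$ and the utility $u$ are known functions of $z$ with values in $[0,1]$. If $(\tilde z_h)$ is the trajectory under dynamics $\tilde f$, then
\begin{align*}
J_r(\tilde f,\pi,\bpi)&=\textstyle\E\sum_{h=0}^{H}r(\tilde z_h),\\
J_u(\tilde f,\pi,\bpi)&=\textstyle\E\sum_{h=0}^{H-1}u(\tilde z_h).
\end{align*}
Let $R_{\max}$ be an upper bound on all values of $J_r$, for instance $H+1$. Let $\pi^*$ solve~\eqref{eq:opt}, and put $J^*=\min_{\bpi}J_r(f,\pi^*,\bpi)$. As is implicit in~\cite{gpg}, all maps are measurable, trajectories stay in $\mathcal S$, and the stated extrema are attained.

\textbf{Rectified Penalty}: For $\lambda>0$ and $[x]_+=\max\{x,0\}$, define
\[
F(\pi,\bpi)=J_r(f,\pi,\bpi)-\lambda[b-J_u(f,\pi,\bpi)]_+ .
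\]

\textbf{Statistical Model}: From the first $t$ episodes the learner fits a mean $\mu_t(z)\in\mathbb R^p$ and a vector of confidence widths $\sigma_t(z)\in\mathbb R_+^p$. The plausible models for episode $t$ are
\[
\M_t=\{\tilde f:\ |\tilde f(z)-\mu_{t-1}(z)|\le\beta_t\sigma_{t-1}(z)\ \text{for all }z\},
\]
where the inequality is coordinatewise.

\begin{assumption}\label{as:2}
The parameters $1\le\beta_1\le\beta_2\le\cdots$, which depend on a chosen level $\delta\in(0,1)$, are such that with probability at least $1-\delta$ we have $f\in\M_t$ for all $t\ge1$.
\end{assumption}

The normalization $\beta_t\ge1$ is also used in~\cite{gpg}, in the proof of Lemma~8.

\section{The Robust Constrained H-UCRL Algorithm}
\subsection{Optimistic and Pessimistic Policy Evaluation}
For $g\in\{r,u\}$, let
\begin{align*}
J^{(o)}_{g,t}(\pi,\bpi)&=\max_{\tilde f\in\M_t}J_g(\tilde f,\pi,\bpi),\\
J^{(p)}_{g,t}(\pi,\bpi)&=\min_{\tilde f\in\M_t}J_g(\tilde f,\pi,\bpi).
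\end{align*}
Equivalently, one writes $\tilde f=\mu_{t-1}+\beta_t\,\eta\odot\sigma_{t-1}$ and optimizes over a hallucinated control $\eta(z)\in[-1,1]^p$. The penalized estimates are
\[
F^{(x)}_t=J^{(x)}_{r,t}-\lambda\big[b-J^{(x)}_{u,t}\big]_+,\qquad x\in\{o,p\}.
\]

\subsection{The RHC-UCRL Algorithm}
Algorithm~\ref{alg} is the method of~\cite{gpg}, indexed so that the policies of episode $t$ are computed from the first $t-1$ episodes.

\begin{algorithm}[h]
\caption{\texttt{RHC-UCRL}~\cite{gpg}}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State $\pi_t\in\arg\max_{\pi\in\Pi}\min_{\bpi\in\bar\Pi}F^{(o)}_t(\pi,\bpi)$
\State $\bpi_t\in\arg\min_{\bpi\in\bar\Pi}F^{(p)}_t(\pi_t,\bpi)$
\State Play $(\pi_t,\bpi_t)$ and observe $z_{0,t},\dots,z_{H,t}$
\State Fit $\mu_t$ and $\sigma_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
The regret and the violation studied in~\cite{gpg} are
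\begin{align*}
R_T&=\sum_{t=1}^T\Big(J^*-\min_{\bpi}J_r(f,\pi_t,\bpi)\Big),\\
V_T&=\sum_{t=1}^T\big[b-J_u(f,\pi_t,\bpi_t)\big]_+ .
\end{align*}
We bound the larger, worst-case violation
\[
\bar V_T=\sum_{t=1}^T\Big[b-\min_{\bpi}J_u(f,\pi_t,\bpi)\Big]_+\ \ge\ V_T .
\]

\begin{assumption}\label{as:3}
For all $t\ge1$, the maps $\sigma_{t-1}$, $\pi_t$, $\bpi_t$, $r$ and $u$ have Lipschitz constants $L_\sigma$, $L_\pi$, $L_{\bpi}$, $L_r$ and $L_u$.
\end{assumption}

Put $L_{(r,\lambda,u)}=L_r+\lambda L_u$ and
\[
K=\sqrt{1+L_\pi^2+L_{\bpi}^2},\qquad C=(1+L_f+2L_\sigma)K .
\]
Let $\E_t$ denote expectation given everything that precedes the play of episode $t$, including $\M_t$, $\pi_t$ and $\bpi_t$. The total uncertainty met in that episode is
\[
W_t=\sum_{h=0}^{H-1}\|\sigma_{t-1}(z_{h,t})\| .
\]
The violation bound of~\cite{gpg} involves the parameter
\begin{equation}\label{eq:alpha}
\alpha=\max_{t\le T}\ \frac{cR_{\max}}{2\lambda L_uH\beta_T^HC^H\,\E_tW_t},
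\end{equation}
where $c>2$ is a constant. The ratio is defined for one episode in \cite[Lemma~7]{gpg} and then used uniformly in $t$, hence the maximum. A bound involving $\alpha$ is vacuous if a denominator vanishes.

Finally, there are two measures of complexity:
\begin{align}
\Gamma_T&=\max\ \sum_{t=1}^T\sum_{h=0}^{H-1}\|\sigma_{t-1}(z_{h,t})\|^2,\label{eq:gamma}\\
\widehat\Gamma_T&=\sum_{t=1}^T\E_t\sum_{h=0}^{H-1}\|\sigma_{t-1}(z_{h,t})\|^2 .\label{eq:gammahat}
\end{align}
The maximum in~\eqref{eq:gamma} ranges over all data sequences and the models fitted to them, so the information gain $\Gamma_T$ is deterministic. One symbol serves for both quantities in~\cite{gpg}. It is defined as~\eqref{eq:gamma}, and it stands for~\eqref{eq:gammahat} at the end of the proof.

Theorem~1 of~\cite{gpg} takes $\lambda=T^\kappa$ with $\kappa\in(0,1/2)$ and asserts that each of the bounds
\begin{equation}\label{eq:source}
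\begin{aligned}
R_T&=O\big(L_{(r,\lambda,u)}\beta_T^HC^HH^{3/2}\sqrt{T\Gamma_T}\big),\\
V_T&=O\big(L_u\beta_T^HC^H(1+\alpha)H^{3/2}\sqrt{T\Gamma_T}\big)
\end{aligned}
\end{equation}
holds with probability at least $1-\delta$. We prove the following sharper form.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:1}--\ref{as:3}, for every $\lambda>0$ and $T\ge1$, the inequalities
\begin{align}
R_T&\le L_{(r,\lambda,u)}B_T,\label{eq:R}\\
\bar V_T&\le L_uB_T+\frac{2R_{\max}T}{\lambda}\le L_u(1+\alpha H)B_T\label{eq:V}
\end{align}
hold simultaneously in each of the following senses.

\emph{(a)} They hold with probability at least $1-\delta$ for
\[
B_T=4\beta_T^HC^H\sqrt{HT\widehat\Gamma_T}.
\]

\emph{(b)} For any $\delta'\in(0,1)$, they hold with probability at least $1-\delta-\delta'$ for
\[
B_T=8\beta_T^HC^H\sqrt{H\Gamma_T}\,\big(\sqrt T+\log(1/\delta')\big).
\]
\end{theorem}

The proof is in the Appendix. Since $V_T\le\bar V_T$ and $1+\alpha H\le(1+\alpha)H$, part~(a) gives~\eqref{eq:source} with probability $1-\delta$ for the quantity used in the proof of~\cite{gpg}. Part~(a) also covers the reading of~\eqref{eq:gamma} in which the functions $\sigma_{t-1}$ are those of the actual run and only the points vary, because that maximum is at least $\widehat\Gamma_T$.

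Part~(b) gives~\eqref{eq:source} for the information gain itself. Calibrate the model at level $\delta/2$ and take $\delta'=\delta/2$. For $T\ge\log^2(2/\delta)$, the bounds then hold with probability at least $1-\delta$ and
\[
B_T=16\beta_T^HC^H\sqrt{HT\Gamma_T}.
\]
Alternatively, keep the calibration level $\delta$, and the same $B_T$ works for every $T$ with probability at least $1-\delta-e^{-\sqrt T}$. No allowance for the randomness of the trajectories is made in~\cite{gpg}, but one is necessary. Proposition~\ref{prop} shows that~\eqref{eq:source}, with $\Gamma_T$ as in~\eqref{eq:gamma}, can be false when all of $\delta$ is spent on calibration.

The middle expression in~\eqref{eq:V} does not involve $\alpha$ and displays the role of $\lambda$. For fixed $H$ and polylogarithmic $\beta_T$ and $\Gamma_T$, the choice $\lambda=T^\kappa$ gives $R_T=\tilde O(T^{1/2+\kappa})$ and $\bar V_T=\tilde O(T^{1-\kappa})$. Both are $\tilde O(T^{3/4})$ at $\kappa=1/4$.

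\section{Conclusions and Future Work}
The guarantees of \texttt{RHC-UCRL} follow from two facts. The confidence intervals of the played pair are controlled by the uncertainty it meets, and they in turn control the sum of the regret and the weighted violation against any adversary. The second fact uses nothing about the dynamics, so any sharper estimate of the intervals would improve both guarantees. We leave open whether a different selection rule attains $\tilde O(\sqrt T)$ for regret and worst-case violation together.

\onecolumn
\appendices
\section{Proofs}
For $g\in\{r,u\}$, denote the width of the confidence interval at the played pair by
\[
\Delta_{g,t}=J^{(o)}_{g,t}(\pi_t,\bpi_t)-J^{(p)}_{g,t}(\pi_t,\bpi_t)\ \ge\ 0 .
\]

\begin{lemma}\label{lem:width}
If $t\le T$ and $f\in\M_t$, then $\Delta_{g,t}\le4L_g(\beta_TC)^H\,\E_tW_t$ for $g\in\{r,u\}$.
\end{lemma}

\begin{proof}
Fix the history before episode $t$, which determines whether $f\in\M_t$. Write $\beta=\beta_T$, $\sigma=\sigma_{t-1}$ and $z_h=z_{h,t}$. Take any $\tilde f\in\M_t$, and let $(\tilde z_h)$ be the trajectory of $(\pi_t,\bpi_t)$ under $\tilde f$, driven by the same noise as $(z_h)$. The errors $e_h=\|\tilde z_h-z_h\|$ satisfy $e_0=0$ and
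\begin{equation}\label{eq:step}
e_{h+1}\ \le\ K\|\tilde f(\tilde z_h)-f(z_h)\|
\ \le\ K\big(L_fe_h+2\beta\|\sigma(\tilde z_h)\|\big)
\ \le\ \beta K\big((L_f+2L_\sigma)e_h+2\|\sigma(z_h)\|\big).
\end{equation}
The first inequality holds because the noise cancels and $s\mapsto(s,\pi_t(s),\bpi_t(s))$ is $K$-Lipschitz. The second uses the Lipschitz bound on $f$ and $|\tilde f-f|\le2\beta\sigma$. The third uses the Lipschitz bound on $\sigma$ and $\beta\ge1$.

Put $D_n=e_0+\dots+e_n$. For $n<H$, summing~\eqref{eq:step} over $h=0,\dots,n$ gives
\[
D_{n+1}\ \le\ \beta K\big((L_f+2L_\sigma)D_n+2W_t\big)\ \le\ \beta C\max\{D_n,\,2W_t\}.
\]
Since $\beta C\ge1$, the quantity $\max\{D_n,2W_t\}$ grows by a factor of at most $\beta C$ per step. It starts at $2W_t$, so $D_H\le2(\beta C)^HW_t$. Therefore
\[
\big|J_g(\tilde f,\pi_t,\bpi_t)-J_g(f,\pi_t,\bpi_t)\big|\ \le\ L_g\,\E_tD_H\ \le\ 2L_g(\beta C)^H\,\E_tW_t .
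\]
The values of any two models in $\M_t$ differ by at most twice this amount.
\end{proof}

\begin{lemma}\label{lem:game}
If $f\in\M_t$, then for every $\bpi\in\bar\Pi$,
\begin{equation}\label{eq:joint}
J^*-J_r(f,\pi_t,\bpi)+\lambda\big[b-J_u(f,\pi_t,\bpi)\big]_+\ \le\ \Delta_{r,t}+\lambda\Delta_{u,t}.
\end{equation}
\end{lemma}

\begin{proof}
The function $x-\lambda[b-y]_+$ is non-decreasing in $x$ and in $y$, so $F^{(p)}_t\le F\le F^{(o)}_t$. The feasible policy $\pi^*$ pays no penalty against any adversary. Lines~2 and~3 of Algorithm~\ref{alg} thus give, respectively,
\begin{gather*}
J^*=\min_{\bpi'}F(\pi^*,\bpi')\ \le\ \min_{\bpi'}F^{(o)}_t(\pi^*,\bpi')\ \le\ \min_{\bpi'}F^{(o)}_t(\pi_t,\bpi')\ \le\ F^{(o)}_t(\pi_t,\bpi_t),\\
F(\pi_t,\bpi)\ \ge\ F^{(p)}_t(\pi_t,\bpi)\ \ge\ F^{(p)}_t(\pi_t,\bpi_t).
\end{gather*}
Subtract the second line from the first. The left side becomes that of~\eqref{eq:joint}. The right side is at most $\Delta_{r,t}+\lambda\Delta_{u,t}$, because $[\,\cdot\,]_+$ is $1$-Lipschitz.
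\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
With probability at least $1-\delta$, both lemmas apply to all $t\le T$. For the regret, drop the penalty from~\eqref{eq:joint}. For the violation, use $J^*-J_r\ge-R_{\max}$ and $\Delta_{r,t}\le R_{\max}$ in~\eqref{eq:joint} and divide by $\lambda$. In each case, maximize over $\bpi$, sum over $t$ and apply Lemma~\ref{lem:width}. With $S=\sum_{t\le T}\E_tW_t$, this gives
\[
R_T\ \le\ 4L_{(r,\lambda,u)}(\beta_TC)^HS,
\qquad
\bar V_T\ \le\ 4L_u(\beta_TC)^HS+\frac{2R_{\max}T}{\lambda}.
\]
By~\eqref{eq:alpha}, $R_{\max}/\lambda\le\alpha HL_u(\beta_TC)^H\E_tW_t$ for each $t$, so the last term is at most $2\alpha HL_u(\beta_TC)^HS$. Hence~\eqref{eq:R} and~\eqref{eq:V} hold whenever $B_T\ge4(\beta_TC)^HS$, and it remains to bound $S$.

(a) The Cauchy--Schwarz inequality for the measure $\sum_{t\le T}\sum_{h<H}\E_t$, whose total mass is $HT$, gives $S\le(HT\widehat\Gamma_T)^{1/2}$.

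(b) We use a standard exponential-moment argument (see, e.g.,~\cite{ssp}), which does not involve calibration. We may assume $0<\Gamma_T<\infty$, since otherwise $S=0$ or the claim is vacuous. Put $X_t=W_t/\sqrt{H\Gamma_T}$. By Cauchy--Schwarz and~\eqref{eq:gamma}, every run satisfies $\sum_tX_t^2\le1$, so $X_t\in[0,1]$ and $\sum_tX_t\le\sqrt T$. As $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E_te^{-X_t}\le e^{-\E_tX_t/2}$, and the tower property yields
\[
\E\exp\sum_{t=1}^T\big(\tfrac12\E_tX_t-X_t\big)\ \le\ 1 .
\]
By Markov's inequality, with probability at least $1-\delta'$ the exponent is at most $\log(1/\delta')$. In that case $S\le2\sqrt{H\Gamma_T}\,\big(\sqrt T+\log(1/\delta')\big)$. A union bound finishes the proof.
\end{proof}

The next statement is not used above. It explains why part~(b) must allow a failure probability larger than the calibration level.

\begin{prop}\label{prop}
For every $\delta\in(0,1)$ there is an instance satisfying Assumptions~\ref{as:1}--\ref{as:3} at level $\delta$, with $\beta_t\equiv1$ and $\Gamma_T\le3$, on which $\Pr(R_T=T/8)>\delta$ for all $T\ge1$ and $\lambda>0$.
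\end{prop}

On this instance the regret bound in~\eqref{eq:source} is $O(T^{1/2+\kappa})=o(T)$, so for large $T$ it fails with probability greater than $\delta$.

\begin{proof}
Take $H=2$, $\mathcal S=\mathbb R$, $s_0=0$, $f\equiv0$ and noise uniform on $\{-1,1\}$. The adversary has one action, which we omit. Let $\mathcal A=\{0,1\}$, and let $\Pi$ consist of the two constant policies. Set $u\equiv1$ and $b=0$, so that the penalty vanishes. With $\phi(s)=\min\{[s]_+,1\}$, define the $1$-Lipschitz functions $r$ and $\psi$ by
\[
r(s,0)=\tfrac1{24},\qquad r(s,1)=\phi(s-1),\qquad \psi(s,a)=a\,\phi(s).
\]
The statistical model is initialized at random, independently of the noise.
\begin{itemize}
\item With probability $\delta$, it uses $\mu_t=\psi$ and $\sigma_t\equiv2^{-t}$ for all $t\ge0$.
\item Otherwise it uses $\mu_t\equiv0$. It keeps $\sigma_t=\psi$ until it has observed a transition from a point where $\psi>0$, and uses $\sigma_t\equiv0$ afterwards.
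\end{itemize}
The second model is always calibrated, so Assumption~\ref{as:2} holds at level $\delta$ with $\beta_t\equiv1$. (It holds at every smaller level with $\beta_t=2^t$.) The sum in~\eqref{eq:gamma} is at most $8/3$ for the first model. It is at most $2$ for the second, where only one episode can contribute.

Action $0$ has return $1/8$ under any dynamics. Action $1$ has return $0$ under $f$. Under the dynamics $\psi$ it has return $1/4$, since it is rewarded exactly when $\omega_0=\omega_1=1$. So whenever $\psi\in\M_t$, the algorithm plays action $1$ and incurs regret $1/8$. This happens in every episode for the first model. It also does for the second model if $\omega_0=-1$ in all $T$ episodes. Hence $\Pr(R_T=T/8)\ge\delta+(1-\delta)2^{-T}>\delta$.
\end{proof}

\end{document}
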